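\documentclass[aps,prl,reprint,amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\newcommand{\E}{\operatorname{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{A short proof and a corrected hypothesis for the mean-field limit
of binary recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the mean-field equation that Farkhooi and
Stannat obtained for recurrent networks of binary units with finitely many
inputs. Their conditions on the columns of the connectivity matrix are not
sufficient when the matrix is held fixed, and we replace them by the exact
condition. For fixed in-degree and {\it iid} initial states, the equation
holds on bounded time intervals for all gain functions if and only if, for
all but a vanishing fraction of pairs of units, backward walks of bounded
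length do not meet once they have diverged. Sufficiency follows from a Picard
iteration. For random fixed-in-degree and sparse {\it iid} matrices, quenched
or annealed, a second short argument gives a mean-square error of order $1/N$
at each fixed time, from any initial state chosen in advance. In the
{\it iid} case the drift is averaged over Poisson in-degrees.
\end{abstract}

\maketitle

Mean-field theory (MFT) replaces the many coupled units of a neuronal network
by one equation for their average activity \cite{vVS}. For sparse asymmetric
networks, the reason why this can be exact goes back to Derrida, Gardner and
Zippelius \cite{DGZ}: the ancestors of a typical unit form a tree, so its
inputs are independent. The rigorous route to this conclusion that we know of
has two parts, a hydrodynamic limit along locally convergent graphs
\cite{LRW,GR} and a representation of the mean-field equation by a recursion
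on a branching process \cite{MSS}. Keliger and R\'ath \cite{KR} use a related
backward construction to obtain mean-field error bounds that vanish as the
degree grows. Farkhooi and Stannat \cite{FS} proposed a more direct theory at
finite in-degree, based on a martingale decomposition and a series expansion
of the gain function. Their main assertion is that a law of large numbers for
the column sums of the connectivity matrix implies the MFT. For a prescribed
matrix this assertion is false, as two examples below show, so it cannot be
proved as stated. In this letter, we prove its conclusion for exactly those
sequences of fixed-in-degree matrices for which it holds with every gain
function and {\it iid} initial states. The proof needs no series expansion,
branching process or graph limit. We also prove the conclusion, with a rate,
for the random fixed-in-degree and {\it iid} ensembles named in \cite{FS} and
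for annealed dynamics.

The {\it model network} has $N$ units with states $\n(t)\in\{0,1\}^N$ and a
binary connectivity matrix $\mathbf J$. The set of inputs of unit $i$ is
$\partial i:=\{j:J_{ij}=1\}$. Until further notice, $|\partial i|=K\ge1$ for
all $i$, with $K$ independent of $N$. Unit $i$ switches on at rate $f_i(\n)$
and off at rate $1-f_i(\n)$, where
\begin{equation}
f_i(\n):=f\Big(\bar JK^{-\gamma}\sum_{j\in\partial i}n_j
+K^{1-\gamma}\mu_0\Big).
\label{rate}
\end{equation}
Here $\bar J\neq0$, $\gamma$ and $\mu_0$ are constants, and the gain function
$f:\mathbb R\to[0,1]$ is arbitrary. We compare the population activity
$\bar n(t):=N^{-1}\sum_in_i(t)$ with the solution of
\begin{equation}
\frac{d}{dt}m(t)=-m(t)+F(m(t)),\qquad m(0)=m_0,
\label{MFE}
\end{equation}
where $m_0\in[0,1]$ and
\begin{equation}
F(m):=\E f\big(\bar JK^{-\gamma}B+K^{1-\gamma}\mu_0\big),
\quad B\sim\mathrm{Bin}(K,m).
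\label{F}
\end{equation}
Since $F$ is a polynomial that maps $[0,1]$ into itself, the solution is
unique and stays in $[0,1]$.

The {\it condition on the connectivity} is phrased in terms of walks. A walk
of length $r\ge0$ is a sequence of units $(i_0,\dots,i_r)$ with
$i_{q+1}\in\partial i_q$. Two walks {\it diverge} if neither is an initial
segment of the other; in particular, walks with different starting points
diverge. A set $A$ of units is {\it $\ell$-free} if no two diverging walks of
length at most $\ell$ that start in $A$ end at the same unit. Let
$\delta_\ell$ be the fraction of the $N^2$ ordered pairs $(i,j)$ for which
$i=j$ or $\{i,j\}$ is not $\ell$-free. The condition is
\begin{equation}
\lim_{N\to\infty}\delta_\ell=0\quad\text{for every }\ell.
\label{cond}
\end{equation}

\smallskip
\noindent{\bf Theorem 1.} {\it Let the matrices $\mathbf J$ have in-degree
$K$, and let the initial states be independent with mean $m_0$ each. For all
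$f$, $N$, $t$ and $\ell$,
\begin{equation}
\E|\bar n(t)-m(t)|\le\frac{(Kt)^\ell}{\ell!}+\sqrt{\delta_\ell}\,.
\label{main}
\end{equation}
Under eqn.~\ref{cond}, therefore, $\bar n\to m$ in probability, uniformly on
bounded time intervals. Conversely, if $\bar n(1)\to m(1)$ in probability for
$m_0=1/2$ and every entire gain function, then eqn.~\ref{cond} holds.}
\smallskip

To prove the {\it mean-field limit}, give each unit an independent unit-rate
Poisson clock whose rings carry independent uniform marks in $[0,1]$
\cite{Harris}. Let $p(s)\in[0,1]$ be a signal that depends only on the past.
We say that unit $i$ is {\it driven} by $p$ if it starts at $n_i(0)$ and, at a
ring with time $s$ and mark $U$, takes the value $1$ if $U<p(s^-)$ and $0$
otherwise. The last ring before $t$ falls in $ds$ with probability
$e^{s-t}ds$, independently of everything before $s$. Hence, if $x$ and $y$ are
versions of the same unit driven by $p$ and $q$,
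\begin{align}
\E x(t)&=e^{-t}m_0+\int_0^tds\,e^{s-t}\,\E p(s),\label{mean}\\
\E|x(t)-y(t)|&=\int_0^tds\,e^{s-t}\,\E|p(s)-q(s)|.\label{diff}
\end{align}
In the network $\n$, unit $i$ is driven by $f_i(\n(s))$. With the same initial
states, clocks and marks, define $\n^0,\n^1,\dots$ as follows. In $\n^0$ every
unit is driven by $F(m(s))$. In $\n^{\ell+1}$ unit $i$ is driven by
$f_i(\n^\ell(s))$.

First, $\n^\ell$ is close to $\n$. Put
$\varepsilon_\ell(t):=\max_i\E|n_i(t)-n_i^\ell(t)|$. Since
$|f_i(\n)-f_i(\n^\ell)|\le\sum_{j\in\partial i}|n_j-n_j^\ell|$,
eqn.~\ref{diff} gives
$\varepsilon_{\ell+1}(t)\le K\int_0^tds\,\varepsilon_\ell(s)$. As
$\varepsilon_0\le1$, we obtain $\varepsilon_\ell(t)\le(Kt)^\ell/\ell!$.

Second, {\it if $A$ is $\ell$-free, the variables $n_i^\ell(t)$, $i\in A$, are
independent with mean exactly $m(t)$.} Indeed, $n_i^\ell$ uses only the
initial states, clocks and marks at the ends of walks of length at most $\ell$
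from $i$. These sets of ends are disjoint for different $i\in A$, which gives
independence. Next, the signal that drives $i\in A$ has mean $F(m(s))$. For
$\ell=0$ this is the definition. For $\ell\ge1$ the set $\partial i$ is
$(\ell-1)$-free, because prefixing $i$ to two diverging walks keeps them
diverging. By induction $\sum_{j\in\partial i}n_j^{\ell-1}(s)$ is
$\mathrm{Bin}(K,m(s))$, and eqn.~\ref{F} applies. The right side of
eqn.~\ref{mean} is thus the integrated form of eqn.~\ref{MFE}, and equals
$m(t)$.

Finally, expand $\E(\bar n^\ell(t)-m(t))^2$ as an average over pairs $(i,j)$.
Each $\ell$-free pair of distinct units contributes zero, and any other pair
contributes at most one. The average is therefore at most $\delta_\ell$, and
the triangle and Cauchy--Schwarz inequalities give eqn.~\ref{main}.

Letting $N\to\infty$ and then $\ell\to\infty$ gives convergence at each $t$.
In a time interval of length $h$, $m$ moves by at most $h$, and $\bar n$ by at
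most the number of rings divided by $N$, which tends to $h$. Convergence on a
fine grid thus implies uniform convergence. This completes the proof of the
mean-field limit.

The {\it series expansion} of \cite{FS} is a consequence of eqn.~\ref{F}. The
argument of $f$ there has mean $\mu_1=K^{1-\gamma}(\bar Jm+\mu_0)$ and takes
only $K+1$ values. If the Taylor series of $f$ at $\mu_1$ represents $f$ at
these values, as it does for entire $f$, then
\begin{equation}
F(m)=f(\mu_1)+\sum_{r\ge2}\frac{f^{(r)}(\mu_1)}{r!}\,\mu_r,
\end{equation}
with $\mu_r=\bar J^rK^{-r\gamma}\E(B-Km)^r$. Write $(\cdot)_s$ for falling
factorials and $\mathcal S$ for Stirling numbers of the second kind. From
$B^p=\sum_s\mathcal S(p,s)(B)_s$ and $\E(B)_s=(K)_sm^s$ we find
\begin{equation*}
\mu_r=\frac{\bar J^r}{K^{r\gamma}}\sum_{q=0}^r\binom rq(-Km)^q
\sum_{s=0}^{r-q}\mathcal S(r-q,s)(K)_sm^s .
\end{equation*}
These are eqns.~7--9 of \cite{FS}. If $\gamma=1/2$, $f$ is continuous, and
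$K\to\infty$ with $m$ and $\mu_1$ held fixed, the de Moivre--Laplace theorem
turns eqn.~\ref{F} into the Gaussian average of $f$ with mean $\mu_1$ and
variance $\bar J^2m(1-m)$.

For the {\it converse}, take $m_0=1/2$ and the gain that equals one when all
$K$ inputs are active and zero otherwise. We call it the {\it unanimity gain}.
It is realized by the entire function $f=\sin^2P$, where $P$ is a suitable
interpolating polynomial. Then $F(m)=m^K$, and $1/(2e)\le m(t)\le1/2$ for
$t\le1$. For a nonempty set $A$ of units and $k\in A$, put
\begin{equation*}
g_A:=\E\prod_{i\in A}n_i-m^{|A|},\qquad
A^k:=(A\setminus\{k\})\cup\partial k .
\end{equation*}
A ring at $k$ replaces the product over $A$ by the product over $A^k$; this is
the standard duality with branching and coalescing particles \cite{Liggett}.
Together with eqn.~\ref{MFE} it gives
\begin{equation*}
\frac{d}{dt}g_A=\sum_{k\in A}\big(g_{A^k}-g_A+\sigma_{A,k}\big),
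\qquad g_A(0)=0,
\end{equation*}
where $\sigma_{A,k}:=m^{|A^k|}-m^{|A|+K-1}\ge0$. This finite linear system has
nonnegative sources and off-diagonal coefficients, so every $g_A$ is
nonnegative. Keeping one term of the sum, we get for $t\le1$
\begin{equation}
g_A(t)\ge e^{-|A|}\int_0^tds\,\big(g_{A^k}(s)+\sigma_{A,k}(s)\big).
\label{lower}
\end{equation}
Call the step $A\to A^k$ {\it short} if $|A^k|<|A|+K-1$. For such a step,
$\sigma_{A,k}\ge m^{|A^k|}(1-m)\ge(2e)^{-|A^k|-1}$.

Suppose that $i\ne j$ and that $\{i,j\}$ is not $\ell$-free, as witnessed by
the walks $w$ and $w'$. Begin with a list that holds the two walks $(i)$ and
$(j)$. In order of increasing length, replace each proper initial segment of
$w$ or $w'$ by its $K$ one-step extensions. This takes at most $2\ell$
replacements. While the listed walks have distinct ends, a replacement acts on
the set of ends as a step $A\to A^k$, and the ends remain distinct unless that
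step is short. The final list contains $w$ and $w'$, which have the same end.
So a short step is reached from $\{i,j\}$ within $2\ell$ steps, through sets
of at most $R:=2+2\ell K$ units. Iterating eqn.~\ref{lower} along these steps
yields
\begin{equation*}
g_{\{i,j\}}(1)\ge c:=e^{-2\ell R}(2e)^{-R-1}/(2\ell)!\,.
\end{equation*}
For $i=j$ we have $\E n_i(1)^2-m(1)^2\ge m(1)-m(1)^2\ge c$, and all remaining
pairs have $g_{\{i,j\}}\ge0$. Averaging over pairs gives
$\E\bar n(1)^2-m(1)^2\ge c\,\delta_\ell$. As $c$ does not depend on $N$,
Theorem 1 is proved.

For random matrices we can also bound the {\it finite size} error at order
$1/N$ and allow arbitrary initial states. We treat two ensembles. In the
fixed-in-degree ensemble, the $\partial i$ are independent uniform $K$-subsets
of the units. In the {\it iid} ensemble, the $J_{ij}$ are independent with
mean $K/N$, and $|\partial i|$ replaces $K$ in eqn.~\ref{rate}; units without
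inputs have a common constant gain. In that case $F$ denotes the average of
eqn.~\ref{F} over a Poisson in-degree of mean $K$. The dynamics is
{\it quenched} if $\mathbf J$ is drawn once, and {\it annealed} if a unit
redraws its row at each of its rings \cite{DP}.

\smallskip
\noindent{\bf Theorem 2.} {\it For either ensemble, quenched or annealed, let
$\n(0)$ be independent of $\mathbf J$ and of the clocks. For every $f$, the
error $v(t):=\E(\bar n(t)-m(t))^2$, averaged also over $\mathbf J$, satisfies}
\begin{equation}
v(t)\le e^{2Kt}\Big(v(0)+\frac{3(K+1)^2\,t}{N}\Big).
\label{rand}
\end{equation}

In both ensembles the rows are independent and $\E J_{ij}=K/N$. The function
$F$ is $K$-Lipschitz, since raising $m$ by $h$ changes $Kh$ inputs on average.
Moreover, for every fixed state $\x$ with average $\bar x$,
\begin{equation}
|\E f_i(\x)-F(\bar x)|\le K^2/N .
\label{row}
\end{equation}
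For fixed in-degree this holds because $K$ draws with replacement contain a
repetition with probability at most $K^2/N$. For {\it iid} entries it holds
because each of the $N$ entries of the row can be coupled to a Poisson variable
of mean $K/N$, with failure probability at most $(K/N)^2$.

Put $G_i(\x):=(\bar x-m(t))(f_i(\x)-F(\bar x))$. The process $\bar n$ has
drift $N^{-1}\sum_if_i(\n)-\bar n$, and it makes jumps of size $1/N$ at total
rate at most $N$. Using the Lipschitz bound, we get
\begin{equation}
\frac{d}{dt}v\le2Kv+\frac1N+\frac2N\sum_i\E G_i(\n(t)).
\label{gron}
\end{equation}
By Gronwall's inequality, it suffices to prove that
$\E G_i(\n(t))\le(K+1)^2e^{Kt}/N$. In the annealed case $f_i$ is replaced by
its average over the row, and eqn.~\ref{row} gives this at once.

In the quenched case we use a cavity argument \cite{MPV,NB}. Let $\n'$ be the
network in which the clock of unit $i$ is stopped. Let $D$ be the set of ends
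of all chains of distinct units $i=j_0,j_1,\dots,j_r$, $r\ge0$, such that
$j_{q-1}\in\partial j_q$ and $j_1,\dots,j_r$ ring at some increasing times in
$[0,t]$. A unit other than $i$ can first differ in $\n$ and $\n'$ only at one
of its own rings, and only if one of its inputs already differs. Tracing back
these first disagreements shows that $\n(t)=\n'(t)$ outside $D$. Counting
chains gives
\begin{equation*}
\E|D|\le\sum_{r\ge0}N^r\Big(\frac KN\Big)^r\frac{t^r}{r!}=e^{Kt}.
\end{equation*}
Neither $\n'$ nor $D$ involves row $i$. Hence $|\E G_i(\n'(t))|\le K^2/N$ by
eqn.~\ref{row}, and $\partial i$ meets $D$ with probability at most
$Ke^{Kt}/N$. Also $\E|\bar n(t)-\bar n'(t)|\le e^{Kt}/N$. Both factors of
$G_i$ are bounded by one in absolute value, so replacing $\n'$ by $\n$ changes
$\E G_i$ by at most $(1+2K)e^{Kt}/N$. Adding the two bounds proves Theorem 2.

To show that {\it the original hypothesis is insufficient}, we first recall
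it. Let $d_{j_1\dots j_r}:=\sum_iJ_{ij_1}\cdots J_{ij_r}$ and
\begin{equation*}
C_r:=\frac1{N^2}\sum_{j_1,\dots,j_r\ \mathrm{distinct}}
\Big(d_{j_1\dots j_r}-\frac{N(K)_r}{(N)_r}\Big)^2 .
\end{equation*}
Eqns.~10 and 11 of \cite{FS} are $C_1\to0$ and $C_2\to0$. The higher
conditions are left to a supplement that we have not consulted, but the main
text asserts that, at fixed in-degree, $C_1\to0$ implies all of them and the
MFT. It does imply $C_r\to0$ for every $r$. The subtracted constant is the
mean of $d_{j_1\dots j_r}$, and $d_{j_1\dots j_r}\le d_{j_1}$, so
\begin{equation*}
C_r\le\frac{(K-1)_{r-1}}{N^2}\sum_jd_j^2
=(K-1)_{r-1}\Big(C_1+\frac{K^2}N\Big).
\end{equation*}
It does not imply the MFT, as we show in two scenarios with $K\ge2$, the
unanimity gain, and independent initial states of mean $1/2$.

In the first scenario, the limit exists but is not the predicted one. Split
the units into blocks of size $K+1$, and let each unit read the other $K$ units
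of its block. All column sums equal $K$, so $C_1=0$. The blocks are independent
copies of one chain, so $\bar n(t)$ has a deterministic limit. A fully active
block stays fully active, and the limit is therefore at least $2^{-K-1}$ at all
times. Yet the solution of $\dot m=-m+m^K$ tends to zero. At a fixed time, both
quantities depend continuously on the $K+1$ values of the gain. The discrepancy
thus persists for the error-function gain of \cite{FS} when it is steep enough,
$\bar J>0$, and its threshold lies between $K-1$ and $K$ active inputs.

In the second scenario, there is no deterministic limit at all. Take one such
block as a core. Add $\lfloor\sqrt N\rfloor$ groups of $K$ relays, all of which
read the same $K$ core units. Assign the remaining units evenly to the groups,
each reading the relays of its group. Every column sum is $\mathcal O(\sqrt N)$,
so $C_1\le K\max_jd_j/N\to0$. With probability $2^{-K-1}$ each, the core is
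fully active or fully silent for all time. On either event, an outer unit
agrees with the core at time $t$ if its relays ring in $[0,t/2]$ and it rings
in $(t/2,t]$. This has probability $(1-e^{-t/2})^{K+1}$, which exceeds $1/2$
for large $t$. A deterministic limit of $\bar n(t)$ would then have to lie both
above and below $1/2$.

In this {\it letter}, we obtained the MFT of \cite{FS} by comparing the network
with its Picard iterates, whose mean on free sets is exactly $m(t)$. The
independence of inputs with disjoint ancestors is the idea of \cite{DGZ}, and
estimates of the influence of distant units are standard \cite{Liggett,LRW}.
The simplification comes from starting the iteration at the mean-field solution
itself. A single induction then gives both the concentration of $\bar n$ and
the equation for its limit, without any limiting process on a tree. The closest
result to our converse that we know of is the criterion of \cite{KR} for
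concentration under symmetric pair interactions.

The closing paragraph of \cite{FS} mentions annealed dynamics without defining
it. If it means that the columns of a fixed-in-degree matrix are permuted at
random before each update, then Theorem 2 proves the MFT with no column
condition; this case is a law of large numbers in the sense of Kurtz
\cite{Kurtz}. If it means an average over one random relabeling of the units,
the two counterexamples still apply. All our results concern bounded time
intervals. We make no claim about steady states, or about the
Ornstein--Uhlenbeck and single-hub formulas that \cite{FS} presents as
approximations.

\end{document}
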